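# Interior Feasibility Is Automatic for Time-Invariant Linear-Convex Control Problems, up to Hidden Equalities and at Most ⌈n/2⌉ Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems in $\mathbb R^n$ whose linear dynamics and closed convex mixed constraints do not depend on time. For all horizons, with at most $\lceil n/2\rceil$ exceptions, a Slater type condition holds automatically once the constraints are supplemented with the constant linear equalities that every feasible process satisfies. The bound is sharp. At the other horizons, and for the supplemented constraints, an optimal process for a convex cost satisfies the Maximum Principle in normal form, with a costate of bounded variation, exactly when the value function is subdifferentiable at the initial state. The Maximum Principle is thus necessary and sufficient throughout the relative interior of the set of feasible initial states, with no further constraint qualification. At these states it remains necessary, Weierstrass condition included, for smooth nonconvex costs and bounded controls. We also treat autonomous convex problems of Bolza, and nonnegative convex discounted costs over an infinite horizon. Examples show that the Maximum Principle can fail at an exceptional horizon, at a relative boundary point, and for time-dependent constraints.

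**Keywords.** Convex optimal control, Mixed constraints, Maximum Principle, Slater condition, Normality

## 1. Introduction

Most Maximum Principles for problems with mixed constraints rest on a pointwise regularity hypothesis, such as the Mangasarian–Fromovitz or the bounded slope condition [8]. Without it, multiplier rules are still available [4, 9], but they may be abnormal or uninformative, as is already the case for pure state constraints [1]. Recent work on nondegeneracy and on weaker constraint qualifications includes [3, 13]. Normality in the absence of state constraints is studied in [20], partly for time-invariant linear systems.

For convex problems, the duality theory of Rockafellar [16, 17] and its developments [12, 14] yield normal costates of bounded variation under interiority hypotheses. Becerril and Hermosilla [5] carried this approach over to linear-convex problems with mixed constraints. They proved that the Maximum Principle is sufficient, and studied its necessity under two hypotheses: some process satisfies the inequality constraints strictly at all times, and the equality constraints do not involve the state. The first is a condition on whole trajectories. The second excludes, for instance, differential-algebraic systems. For a special class of continuous linear programs with constant coefficients, whose constraints bear on the integral of the control, primal and dual feasibility are known to suffice for strong duality [19].

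In this paper we show that both hypotheses can be dispensed with when the dynamics and the constraints are time-invariant. Once the hidden linear equalities of the system are made explicit, an interior process exists for all horizons but at most $\lceil n/2\rceil$. At these horizons, the existence of a normal costate for a convex cost reduces to the finite-dimensional question of whether the value function has a subgradient at the initial state. If an admissible process exists and starts in the interior of the implicit state constraint, the horizon is not exceptional and no equality needs to be added.

The gain is that the constraint set can be any closed convex set. It may be curved, unbounded or without interior, and it may restrict the state at any order. The cost may depend on time. The price is that the constraints may not depend on time, and we show that this restriction cannot be removed.

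Our main tool is an exponential average of the past of a process, started in such a way that the average is again a process. We run it forward in time and then backward. Averaging time translates is a classical device, and the starting condition is a resolvent equation of the kind met in the spectral theory of convex processes [2]. Adding implied equalities follows the idea of facial reduction [7], and recursion (2) is the invariant subspace algorithm [23] applied to convex sets. The passage from an interior process to a costate follows Rockafellar's perturbation scheme [16]. Restoring feasibility by mixing with an interior process is borrowed from [5, 11]. To our knowledge, the existence theorem for interior processes and the sharp count of exceptional horizons are new.

Section 2 states the problem and the main theorems. Section 3 develops the averaging argument and a multiplier rule, and Section 4 contains the proofs of the main theorems. Section 5 gives extensions and examples. One of the examples shows that the initial state of the interior process cannot be left free in [5, Theorem 2.2].

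## 2. Statement of the Problem and Main Results

Given $T>0$ and $\chi_0\in\mathbb R^n$, we consider

$$
(\mathrm P_{\chi_0})\qquad
\begin{cases}
\text{Minimize} & J(x,u):=\displaystyle\int_0^T\ell(t,x(t),u(t))\,dt\\
\text{over all} & (x,u)\in AC([0,T];\mathbb R^n)\times L^q([0,T];\mathbb R^m)\\
\text{such that} & \dot x=Ax+Bu+\varphi\quad\text{a.e.},\\
& f(x,u)\le0,\quad Cx+Du=\zeta,\quad x\in K,\quad u\in U\quad\text{a.e.},\\
& x(0)=\chi_0 .
\end{cases}
$$

The exponent $q\in\{1,\infty\}$ is fixed. The setting of [5] is $q=\infty$, and $q=1$ is included in order to cover problems of Bolza.

### 2.1. Standing assumptions

- **(A1)** The matrices $A,B,C,D$ and the vectors $\varphi,\zeta$ are constant. The function $f:\mathbb R^{n+m}\to\mathbb R$ is convex, and $K$ and $U$ are closed convex sets.
- **(A2)** The function $\ell:[0,T]\times\mathbb R^{n+m}\to\mathbb R$ is continuous.
- **(A3)** Except in Theorem 2.3, $\ell_t:=\ell(t,\cdot,\cdot)$ is convex for each $t$.

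Under (A3), $\ell_t$ has affine minorants with bounded coefficients, so $J$ takes values in $]-\infty,+\infty]$. Optimal processes are understood to have finite cost. We set

$$
h(x,u):=Ax+Bu+\varphi,\qquad \Omega:=\{(x,u)\in K\times U: f(x,u)\le0,\ Cx+Du=\zeta\}.
$$

Every closed convex subset of $\mathbb R^{n+m}$ can occur as $\Omega$.

A *process* is a pair $(x,u)\in AC\times L^q$ with $\dot x=h(x,u)$ a.e. For a closed convex set $\Gamma$, it is a *$\Gamma$-process* if its values lie in $\Gamma$ a.e. It is an *interior* $\Gamma$-process if $u$ is continuous and $(x(t),u(t))\in\operatorname{ri}\Gamma$ for all $t\in[0,T]$. The $\Omega$-processes are called *feasible*, and those starting at $\chi_0$ are called *admissible*. The convex set of initial states of feasible processes on $[0,T]$ is denoted by $\mathcal D_T$. The value of $(\mathrm P_{\chi_0})$ is denoted by $V(\chi_0)$.

**Notation.** We write $\Pi(x,u):=x$. For a nonempty convex set $S$, $\operatorname{par}S$ is the linear subspace parallel to $\operatorname{aff}S$. For $x\in\operatorname{cl}S$ we put $N_S(x):=\{\xi:\langle\xi,a-x\rangle\le0\ \text{for all } a\in S\}$.

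An arc $p$ of bounded variation is given by a vector $p(0)$ and a measure $dp$ on $[0,T]$, with $p(t)=p(0)+dp([0,t])$ for $t>0$. Jumps at both endpoints are thus allowed. We write $dp=\dot p\,dt+\xi_p\,d\theta$, where $\theta$ is a nonnegative singular measure. For absolutely continuous $z$,

$$
\int_{[0,T]}\langle z,dp\rangle+\int_0^T\langle p,\dot z\rangle\,dt=\langle p(T),z(T)\rangle-\langle p(0),z(0)\rangle. \tag{1}
$$

### 2.2. Main results

Let $\mathcal A_T$ be the smallest affine subspace of $\mathbb R^{n+m}$ that contains almost every value of every feasible process on $[0,T]$. It exists because this property is preserved by finite intersections. Its equations are the *hidden equalities* of the system. They do not depend on time, on $\chi_0$ or on $\ell$. Put

$$
\Omega_T:=\Omega\cap\mathcal A_T,\qquad \mathbf X_T:=\Pi\Omega_T .
$$

The feasible processes on $[0,T]$ are exactly the $\Omega_T$-processes, and $\operatorname{aff}\Omega_T=\mathcal A_T$.

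**Definition 2.1.** The horizon $T$ is *exceptional* if there are feasible processes on $[0,T]$ but no interior $\Omega_T$-process. Otherwise it is *regular*.

Some hidden equalities are found by differentiating the constraints. Define $\Gamma_0:=\Omega$ and

$$
\Gamma_{j+1}:=\{(x,u)\in\Gamma_j: h(x,u)\in\operatorname{par}\Pi\Gamma_j\},\qquad \Omega_*:=\Gamma_{n+1}, \tag{2}
$$

with $\Gamma_{j+1}=\emptyset$ if $\Gamma_j=\emptyset$. If $\Pi\Omega$ has nonempty interior, then $\Omega_*=\Omega$.

**Theorem 2.1.** *Assume (A1).*

1. *There are at most $\lceil n/2\rceil$ exceptional horizons. For every $n$, some system attains this bound.*
2. *If a feasible process on $[0,T]$ starts in $\operatorname{ri}\Pi\Omega_*$, then $T$ is regular and $\Omega_T=\Omega_*$. In particular, if one starts in $\operatorname{int}\Pi\Omega$, then $T$ is regular and $\Omega_T=\Omega$.*
3. *If $T$ is regular, every point of $\operatorname{ri}\mathcal D_T$ is the initial state of an interior $\Omega_T$-process.*

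**Definition 2.2.** A *costate* of a feasible process $(x,u)$ is an arc $p$ of bounded variation such that

$$
\begin{pmatrix}\dot p(t)+A^*p(t)\\ B^*p(t)\end{pmatrix}\in\partial\ell_t(x(t),u(t))+N_{\Omega_T}(x(t),u(t))\quad\text{for a.e. }t, \tag{3}
$$

$$
\xi_p(t)\in N_{\mathbf X_T}(x(t))\quad\text{for $\theta$-a.e. }t. \tag{4}
$$

**Theorem 2.2.** *Assume (A1)–(A3), and let $T$ be regular. Let $(x,u)$ be a feasible process of finite cost, and let $\pi_0,\pi_1\in\mathbb R^n$. Then $(x,u)$ has a costate with $p(0)=\pi_0$ and $p(T)=\pi_1$ if and only if it minimizes*

$$
J(y,v)+\langle\pi_0,y(0)\rangle-\langle\pi_1,y(T)\rangle \tag{5}
$$

*over all feasible processes $(y,v)$. Consequently:*

1. *If $(x,u)$ is optimal for $(\mathrm P_{\chi_0})$, then*
$$\partial V(\chi_0)=\{-p(0): p\text{ is a costate of }(x,u)\text{ with }p(T)=0\}.$$
2. *If $\chi_0\in\operatorname{ri}\mathcal D_T$, an admissible process of finite cost is optimal if and only if it has a costate with $p(T)=0$.*

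**Remark 2.1.** Suppose that $\mathcal A_T$ contains a point of $\operatorname{ri}K\times\operatorname{ri}U$ at which $f<0$. By [15, Corollaries 23.7.1 and 23.8.1], $N_{\Omega_T}$ is then the sum of the normal cones to $\{f\le0\}$, $K\times U$ and $\mathcal A_T$. The selection argument of [5, Lemma 3.4] gives measurable multipliers $\mu$ and $\lambda$. Conditions (3) and (4) become those of [5, Theorem 2.1], with the equations of $\mathcal A_T$ as the equality constraints.

**Remark 2.2.** Let $T$ be regular and let $\chi_0\in\mathcal D_T\setminus\operatorname{ri}\mathcal D_T$. Apply Theorem 2.2 with $\ell=0$ and a nontrivial supporting hyperplane of $\mathcal D_T$ at $\chi_0$. Every admissible process then has an abnormal costate, that is, a costate for $\ell=0$, with $p(T)=0$ and $\langle p(0),\cdot\rangle$ nonconstant on $\mathcal D_T$.

Convexity of the cost is not needed for necessity.

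**Theorem 2.3.** *Assume (A1) and (A2). Let $q=\infty$, and suppose that the gradient $\nabla\ell_t(x,u)$ exists and is continuous in $(t,x,u)$. Let $T$ be regular and $\chi_0\in\operatorname{ri}\mathcal D_T$. Suppose that the admissible process $(x,u)$ minimizes $J$ among admissible processes whose state lies in a uniform neighborhood of $x$. Then there is an arc $p$ of bounded variation with $p(T)=0$ that satisfies (3), with $\nabla\ell_t$ in place of $\partial\ell_t$, satisfies (4), and for a.e. $t$ satisfies*

$$
\langle p(t),Bu(t)\rangle-\ell_t(x(t),u(t))=\max_{v:\,(x(t),v)\in\Omega_T}\big\{\langle p(t),Bv\rangle-\ell_t(x(t),v)\big\}. \tag{6}
$$

## 3. Averaging of Processes and a Multiplier Rule

### 3.1. Consistent sets

A nonempty closed convex set $\Gamma\subseteq\mathbb R^{n+m}$ is *consistent* if $h(\Gamma)\subseteq\operatorname{par}\Pi\Gamma$. For such a set we write

$$
\mathcal L:=\operatorname{par}\Gamma,\qquad \mathcal W:=\operatorname{par}\Pi\Gamma=\Pi\mathcal L .
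$$

Then $Az+Bv\in\mathcal W$ whenever $(z,v)\in\mathcal L$. We fix a matrix $F$ with $(z,Fz)\in\mathcal L$ for all $z\in\mathcal W$. The matrix $G:=A+BF$ leaves $\mathcal W$ invariant. Hence, for $e\in C([0,T];\mathcal W)$, the solution of

$$
w(t)=e(t)+\int_0^tGw(s)\,ds \tag{7}
$$

takes values in $\mathcal W$ and satisfies $\|w\|_\infty\le e^{\|G\|T}\|e\|_\infty$.

If $(\bar x,\bar u)$ is an interior $\Gamma$-process, compactness gives $r>0$ such that

$$
(\bar x(t),\bar u(t))+\omega\in\Gamma\qquad\text{for all }t\in[0,T]\text{ and all }\omega\in\mathcal L\text{ with }|\omega|\le r. \tag{8}
$$

**Lemma 3.1.** *Every feasible process is an $\Omega_*$-process. The sets $\Omega_*$ and $\Omega_T$ are consistent when they are nonempty.*

*Proof.* The state of a $\Gamma$-process stays in $\operatorname{aff}\Pi\Gamma$, so $h(x,u)=\dot x\in\operatorname{par}\Pi\Gamma$ a.e. By induction, this gives the first claim. Taking $\Gamma=\Omega_T$ and using the minimality of $\mathcal A_T$, it also shows that $\Omega_T$ is consistent.

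If $\Omega_*\neq\emptyset$, the $n+2$ numbers $\dim\Pi\Gamma_0\ge\dots\ge\dim\Pi\Gamma_{n+1}$ lie in $\{0,\dots,n\}$. So $\dim\Pi\Gamma_{j+1}=\dim\Pi\Gamma_j$ for some $j\le n$. Then $\Gamma_{j+1}$ is consistent and the recursion is stationary from there on. ∎

### 3.2. The exponential average

**Lemma 3.2.** *Let $\Gamma$ be closed and convex, and let $(x,u)$ be a $\Gamma$-process. Suppose that $(a,b)\in\Gamma$ and $k>0$ satisfy*

$$
x(0)=a+\tfrac1k\,h(a,b). \tag{9}
$$

*Then*

$$
(y(t),v(t)):=e^{-kt}(a,b)+\int_0^tke^{-k(t-s)}(x(s),u(s))\,ds \tag{10}
$$

*is a $\Gamma$-process with $y(0)=a$. It is an interior $\Gamma$-process if $(a,b)\in\operatorname{ri}\Gamma$.*

*Proof.* The weights in (10) have total mass one. Thus $(y(t),v(t))\in e^{-kt}(a,b)+(1-e^{-kt})\Gamma$. This set lies in $\Gamma$, and it lies in $\operatorname{ri}\Gamma$ if $(a,b)$ does. The control $v$ is continuous, and $\dot y=k(x-y)$. Since $h$ is affine, (9) and an integration by parts give

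$$
\begin{aligned}
h(y(t),v(t))&=e^{-kt}h(a,b)+\int_0^tke^{-k(t-s)}\dot x(s)\,ds\\
&=ke^{-kt}(x(0)-a)+kx(t)-ke^{-kt}x(0)-k\int_0^tke^{-k(t-s)}x(s)\,ds\\
&=k(x(t)-y(t)).
\end{aligned}
$$

So $(y,v)$ is a process. ∎

**Lemma 3.3.** *Let $\Gamma$ be consistent.*

1. *If $x_0\in\operatorname{ri}\Pi\Gamma$ and $k$ is large enough, there is $(a,b)\in\operatorname{ri}\Gamma$ with $x_0=a+h(a,b)/k$.*
2. *If a $\Gamma$-process on $[0,T]$ starts or ends in $\operatorname{ri}\Pi\Gamma$, there is an interior $\Gamma$-process on $[0,T]$.*

*Proof.* Since $\operatorname{ri}\Pi\Gamma=\Pi\operatorname{ri}\Gamma$, we can pick $u_0$ with $(x_0,u_0)\in\operatorname{ri}\Gamma$. For large $k$, the equation $(kI+G)z=-h(x_0,u_0)$ has a solution $z\in\mathcal W$, and $z\to0$ as $k\to\infty$. The point $(a,b):=(x_0+z,u_0+Fz)$ proves the first claim.

For a process starting in $\operatorname{ri}\Pi\Gamma$, the second claim now follows from Lemma 3.2. For a process ending there, reverse time. This replaces $h$ by $-h$ and preserves consistency. ∎

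**Lemma 3.4.** *Let $\Gamma$ be consistent and have an interior process on $[0,T]$. Let $\mathcal D$ be the set of initial states of $\Gamma$-processes on $[0,T]$.*

1. *We have $\operatorname{aff}\mathcal D=\operatorname{aff}\Pi\Gamma$, and no proper affine subspace of $\operatorname{aff}\Gamma$ contains almost every value of every $\Gamma$-process.*
2. *Every point of $\operatorname{ri}\mathcal D$ is the initial state of an interior $\Gamma$-process.*

*Proof.* Let $(z_0,v_0)\in\mathcal L$. Then $(0,v_0-Fz_0)\in\mathcal L$, so $B(v_0-Fz_0)\in\mathcal W$. Solve $\dot z=Gz+B(v_0-Fz_0)$ with $z(0)=z_0$, and put $v:=Fz+v_0-Fz_0$. The pair $(z,v)$ is continuous, takes values in $\mathcal L$ and satisfies $\dot z=Az+Bv$.

Let $(\bar x,\bar u)$ be an interior process. By (8), $(\bar x,\bar u)+\varepsilon(z,v)$ is a $\Gamma$-process for small $|\varepsilon|$. Its control is continuous, and its value at $t=0$ is $(\bar x(0),\bar u(0))+\varepsilon(z_0,v_0)$. This proves the first claim.

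Now let $\chi\in\operatorname{ri}\mathcal D$. The sets $\mathcal D\subseteq\operatorname{cl}\Pi\Gamma$ have the same affine hull, so $\chi\in\operatorname{ri}\Pi\Gamma$. Pick $b$ with $(\chi,b)\in\operatorname{ri}\Gamma$. Since $h(\chi,b)\in\mathcal W$, we have $\chi+h(\chi,b)/k\in\mathcal D$ for large $k$. Apply Lemma 3.2 to a $\Gamma$-process starting at this point. ∎

### 3.3. The dimension of the set of feasible initial states

Put $d(T):=\dim\mathcal D_T$, with $\dim\emptyset=-1$. The sets $\mathcal D_T$ shrink as $T$ grows, so $d$ is nonincreasing, with values in $\{-1,\dots,n\}$. We write $d(T\pm)$ for its one-sided limits.

**Lemma 3.5.** *If $d(T-)=d(T)$, then $T$ is regular.*

*Proof.* We may assume that $\mathcal D_T\ne\emptyset$. Choose $\delta\in\,]0,T[$ with $\operatorname{aff}\mathcal D_{T-\delta}=\operatorname{aff}\mathcal D_T$, and set

$$
\Gamma:=\{(x,u)\in\Omega: x\in\operatorname{aff}\mathcal D_T,\ h(x,u)\in\operatorname{par}\mathcal D_T\}.
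$$

If $(x,u)$ is feasible on $[0,T]$, time invariance gives $x(t)\in\mathcal D_{T-\delta}$ for $t\le\delta$. So its restriction to $[0,\delta]$ is a $\Gamma$-process. It follows that $\mathcal D_T\subseteq\operatorname{cl}\Pi\Gamma\subseteq\operatorname{aff}\mathcal D_T$. Hence $\Gamma$ is consistent and $\operatorname{ri}\mathcal D_T\subseteq\operatorname{ri}\Pi\Gamma$.

Next, the means $\frac1T\int_0^Tx\,dt$ of the feasible processes form a convex subset of $\operatorname{cl}\mathbf X_T$. We claim that it meets $\operatorname{ri}\mathbf X_T$. Otherwise, by [15, Theorem 11.6], some affine function $\gamma$ vanishes at all the means while being nonnegative and not identically zero on $\mathbf X_T$. Then $\gamma(x(t))\equiv0$ along every feasible process, which contradicts the minimality of $\mathcal A_T$.

Take the midpoint of a feasible process with mean in $\operatorname{ri}\mathbf X_T$ and one starting in $\operatorname{ri}\mathcal D_T$. This is a feasible process $(x,u)$ with

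$$
x(0)\in\operatorname{ri}\mathcal D_T,\qquad \bar m:=\frac1T\int_0^Tx\,dt\in\operatorname{ri}\mathbf X_T .
$$

Lemma 3.3(1), applied to $\Gamma$, gives $k>0$ and $(a,b)\in\Omega$ satisfying (9). By Lemma 3.2, applied to $\Omega$, the average $(y,v)$ in (10) is feasible. In particular, it is an $\Omega_T$-process and $a=y(0)\in\operatorname{cl}\mathbf X_T$.

At $t=T$, the density in (10) is at least $ke^{-kT}$. Therefore

$$
y(T)\in\alpha\bar m+(1-\alpha)\operatorname{cl}\mathbf X_T,\qquad\alpha:=kTe^{-kT}\in\,]0,1[,
$$

and so $y(T)\in\operatorname{ri}\mathbf X_T$. We have found an $\Omega_T$-process that ends in $\operatorname{ri}\Pi\Omega_T$. Lemmas 3.1 and 3.3(2) give an interior $\Omega_T$-process. ∎

**Lemma 3.6.** *If $T$ is exceptional, then $d(T+)\le d(T-)-2$.*

*Proof.* By Lemma 3.5, $0\le d(T)<d(T-)$. In particular, the exceptional horizons are among the finitely many discontinuities of $d$.

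Suppose the claim fails, so that $d(T+)=d(T-)-1\ge0$. Choose regular horizons $T_1<T<T_2$ with $d(T_1)=d(T-)$ and $d(T_2)=d(T+)$. By Lemma 3.4(1),

$$
\mathcal V_i:=\operatorname{aff}\mathcal D_{T_i}=\operatorname{aff}\mathbf X_{T_i}\qquad(i=1,2),
$$

and $\mathcal V_2$ is a hyperplane in $\mathcal V_1$. Let $\mathcal W$, $F$ and $G$ be associated with $\Omega_{T_2}$, and let $(\bar x,\bar u)$ be an interior $\Omega_{T_2}$-process on $[0,T_2]$.

Pick $(a,b)\in\Omega_{T_1}$ with $a\notin\mathcal V_2$. By consistency, $h(a,b)\in\operatorname{par}\mathcal V_1$. Since $\mathcal W$ has codimension one in this space, there is $\kappa\in\mathbb R$ such that

$$
h(a,b)-\kappa(a-z)\in\mathcal W\qquad\text{for all }z\in\mathcal V_2 .
$$

For small $\varepsilon>0$, put $\eta(t):=\varepsilon e^{\kappa t}$ and solve in $\mathcal W$ the linear equation

$$
\dot w=Gw+\frac{\eta}{1-\eta}\big[h(a,b)-\kappa(a-\bar x-w)\big],\qquad w(0)=0 .
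$$

Then $w=O(\varepsilon)$ uniformly on $[0,T_2]$. By (8), $(y,v):=(\bar x+w,\bar u+Fw)$ takes values in $\Omega_{T_2}$ when $\varepsilon$ is small. Hence $(x,u):=(1-\eta)(y,v)+\eta(a,b)$ takes values in $\Omega$. Moreover,

$$
\dot x=(1-\eta)\dot y+\kappa\eta(a-y)=(1-\eta)h(y,v)+\eta h(a,b)=h(x,u).
$$

Thus $x(0)\in\mathcal D_{T_2}$. But $x(0)=(1-\varepsilon)\bar x(0)+\varepsilon a\notin\mathcal V_2$, a contradiction. ∎

### 3.4. A multiplier rule

The set $\mathcal N$ in the next result will carry the needle variations in the proof of Theorem 2.3. For Theorem 2.2 it is $\{0\}$.

**Proposition 3.7.** *Let $\Gamma$ be consistent and have an interior process on $[0,T]$. Let $\Lambda_t(y,v)$ be real-valued, measurable in $t$, convex in $(y,v)$ and bounded on bounded subsets of $[0,T]\times\mathbb R^{n+m}$. Let $\mathcal N\subseteq L^\infty([0,T];\mathcal W\times\mathbb R)$ be convex and contain $0$. Consider the minimization of*

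$$
\int_0^T\big(\Lambda_t(y,v)+\gamma\big)\,dt+\langle\pi_0,y(0)\rangle-\langle\pi_1,y(T)\rangle \tag{11}
$$

*over $(y,v)\in AC\times L^q$ and $(\beta,\gamma)\in\mathcal N$, subject to $(y,v)\in\Gamma$ and $\dot y=h(y,v)+\beta$ a.e.*

*Suppose that the minimum is finite and is attained by a $\Gamma$-process $(x,u)$ together with $(\beta,\gamma)=0$. Then there is an arc $p$ of bounded variation, with $p(0)=\pi_0$ and $p(T)=\pi_1$, that satisfies (3) and (4) with $\Lambda,\Gamma,\Pi\Gamma$ in place of $\ell,\Omega_T,\mathbf X_T$. In addition,*

$$
\int_0^T\big(\gamma-\langle p,\beta\rangle\big)\,dt\ge0\qquad\text{for all }(\beta,\gamma)\in\mathcal N. \tag{12}
$$

*Proof.* Call $(y,v,\beta,\gamma)$ *allowed* if $y$ is continuous, $v\in L^q$, $(y,v)\in\Gamma$ a.e. and $(\beta,\gamma)\in\mathcal N$. For $e\in C([0,T];\mathcal W)$, let $\Phi(e)$ be the infimum of

$$
\int_0^T\big(\Lambda_t(y,v)+\gamma\big)\,dt+\langle\pi_0,z(0)\rangle-\langle\pi_1,z(T)\rangle
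$$

over the allowed quadruples for which $z:=y-e$ is absolutely continuous and $\dot z=h(y,v)+\beta$.

The function $\Phi$ is convex, and $\Phi(0)$ is the minimum of (11). Let $(\bar x,\bar u)$ be an interior process and let $w$ solve (7). By (8), the quadruple $(\bar x+w,\bar u+Fw,0,0)$ competes for $\Phi(e)$ whenever $\|e\|_\infty$ is small. So $\Phi$ is bounded above near $0$. It is therefore continuous and subdifferentiable at $0$ [10, Chapter I]. Let the $\mathcal W$-valued measure $\nu$ be a subgradient.

Take any allowed quadruple, and any $z$ with $z(0)\in\operatorname{aff}\Pi\Gamma$ and $\dot z=h(y,v)+\beta$. By consistency, $y-z$ takes values in $\mathcal W$. Hence

$$
\int_0^T\big(\Lambda_t(y,v)+\gamma\big)\,dt+\langle\pi_0,z(0)\rangle-\langle\pi_1,z(T)\rangle\ge\Phi(0)+\int_{[0,T]}\langle y-z,d\nu\rangle. \tag{13}
$$

Varying $z(0)$ shows that $\pi_0-\pi_1+\nu([0,T])\in\mathcal W^\perp$. Adding to $\nu$ an atom at $T$ with value in $\mathcal W^\perp$ does not affect (13). So we may assume that $\pi_0+\nu([0,T])=\pi_1$.

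Define $p$ by $p(0):=\pi_0$ and $dp:=\nu$. By (1), inequality (13) becomes

$$
\int_0^T\big(\Lambda_t(y,v)+\gamma-\langle p,h(y,v)+\beta\rangle\big)\,dt-\int_{[0,T]}\langle y,dp\rangle\ge\Phi(0). \tag{14}
$$

This holds for all allowed quadruples, with equality at $(x,u,0,0)$. The choice $(x,u,\beta,\gamma)$ gives (12).

Next, fix $(a,b)\in\Gamma$ and a continuous function $\psi:[0,T]\to[0,1]$. Insert $(y,v)=(1-\psi)(x,u)+\psi(a,b)$ and $(\beta,\gamma)=0$ into (14), and use the convexity of $\Lambda_t$. It follows that $\psi$ has a nonnegative integral against the finite measure

$$
\big[\Lambda_t(a,b)-\Lambda_t(x,u)-\langle p,A(a-x)+B(b-u)\rangle\big]\,dt-\langle a-x,dp\rangle .
$$

Since $\psi$ is arbitrary, this measure is nonnegative. So are its absolutely continuous and singular parts. Letting $(a,b)$ range over a countable dense subset of $\Gamma$, we obtain, for a.e. $t$ and all $(a,b)\in\Gamma$,

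$$
\Lambda_t(a,b)-\Lambda_t(x,u)\ge\langle\dot p+A^*p,a-x\rangle+\langle B^*p,b-u\rangle .
$$

Likewise, $\langle\xi_p,a-x\rangle\le0$ for $\theta$-a.e. $t$ and all $a\in\Pi\Gamma$. The second inequality is (4). The first gives (3) by the sum rule [15, Theorem 23.8]. ∎

## 4. Proof of the Main Results

### 4.1. Proof of Theorem 2.1

The total decrease of $d$ is at most $n+1$, and by Lemma 3.6 each exceptional horizon accounts for at least two units. So there are at most $\lfloor(n+1)/2\rfloor=\lceil n/2\rceil$ of them. Example 5.1 shows that the bound is attained.

Under the hypothesis of the second claim, Lemmas 3.1 and 3.3(2) give an interior $\Omega_*$-process. Lemma 3.4(1) then gives $\mathcal A_T=\operatorname{aff}\Omega_*$. Since $\Omega_*$ is the intersection of $\Omega$ with an affine subspace, $\Omega_T=\Omega_*$.

The third claim is Lemma 3.4(2) applied to $\Omega_T$. ∎

### 4.2. Proof of Theorem 2.2

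If $(x,u)$ minimizes (5), Proposition 3.7 with $\Gamma=\Omega_T$, $\Lambda=\ell$ and $\mathcal N=\{0\}$ provides the costate.

Conversely, let $p$ be a costate, let $(y,v)$ be feasible, and put $z:=y-x$. Condition (3) gives
$$\ell_t(y,v)-\ell_t(x,u)\ge\langle\dot p,z\rangle+\langle p,\dot z\rangle\quad\text{a.e.}$$
Condition (4) gives $\langle\xi_p,z\rangle\le0$ $\theta$-a.e. By (1),

$$
J(y,v)-J(x,u)\ge\langle p(T),z(T)\rangle-\langle p(0),z(0)\rangle. \tag{15}
$$

So $(x,u)$ minimizes (5).

An admissible process minimizes (5) with $\pi_1=0$ if and only if it is optimal for $(\mathrm P_{\chi_0})$ and $-\pi_0\in\partial V(\chi_0)$. This proves the first consequence.

For the second, sufficiency follows from (15). For necessity, interior processes have finite cost, so Theorem 2.1(3) gives $\operatorname{ri}\mathcal D_T\subseteq\operatorname{dom}V\subseteq\mathcal D_T$. Thus $\chi_0\in\operatorname{ri}\operatorname{dom}V$. The convex function $V$ is finite at $\chi_0$, so it is proper and $\partial V(\chi_0)\ne\emptyset$ [15, Theorems 7.2 and 23.4]. ∎

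### 4.3. Proof of Theorem 2.3

Let $\mathcal W$, $F$ and $G$ be associated with $\Omega_T$. By Theorem 2.1(3), there is an interior $\Omega_T$-process $(\bar x,\bar u)$ starting at $\chi_0$. Put

$$
\Lambda_t(y,v):=\big\langle\nabla\ell_t(x(t),u(t)),\,(y-x(t),v-u(t))\big\rangle .
$$

Let $\mathcal N$ be the convex hull of the functions

$$
\big(B(\hat v-u),\ \ell_t(x,\hat v)-\ell_t(x,u)\big),\qquad\text{where }\hat v\in L^\infty\text{ and }(x,\hat v)\in\Omega_T\text{ a.e.} \tag{16}
$$

Their first components take values in $\mathcal W$ by consistency, and $0\in\mathcal N$.

*Step 1: a linearized problem.* Let $(y,v,\beta,\gamma)$ satisfy the constraints of Proposition 3.7 for $\Gamma=\Omega_T$, with $y(0)=\chi_0$. We show that

$$
\Delta:=\int_0^T\big(\Lambda_t(y,v)+\gamma\big)\,dt\ge0 .
$$

Write $(\beta,\gamma)$ as a convex combination, with weights $\lambda_i$, of functions (16) generated by $\hat v_1,\dots,\hat v_N$. We use rapidly oscillating variations, as in [21].

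Fix $\varepsilon\in\,]0,1[$ and divide $[0,T]$ into equal subintervals. In each of them, let $\tilde u$ equal $\hat v_i$ on consecutive pieces of relative length $\varepsilon\lambda_i$, and let it equal $u$ on the rest. As the subdivision is refined, the indicator function of the union of the $i$-th pieces converges weakly$^*$ to $\varepsilon\lambda_i$. We can therefore choose the subdivision so that

$$
\sup_{t}\Big|\int_0^t\big[B(\tilde u-u)-\varepsilon\beta\big]\,ds\Big|\le\varepsilon^2,\qquad
\Big|J(x,\tilde u)-J(x,u)-\varepsilon\int_0^T\gamma\,dt\Big|\le\varepsilon^2 .
$$

The pair $(y_\varepsilon,v_\varepsilon):=(1-\varepsilon)(x,\tilde u)+\varepsilon(y,v)$ takes values in $\Omega_T$. Its defect in the dynamics is

$$
h(y_\varepsilon,v_\varepsilon)-\dot y_\varepsilon=(1-\varepsilon)B(\tilde u-u)-\varepsilon\beta .
$$

The primitive $e_\varepsilon$ of this defect with $e_\varepsilon(0)=0$ takes values in $\mathcal W$ and is uniformly $O(\varepsilon^2)$.

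Put $\eta:=\varepsilon^{3/2}$, let $w$ solve (7) with $e=(1-\eta)e_\varepsilon$, and define

$$
(x_\varepsilon,u_\varepsilon):=(1-\eta)(y_\varepsilon,v_\varepsilon)+\eta\Big[(\bar x,\bar u)+\tfrac1\eta(w,Fw)\Big].
$$

Then $\dot x_\varepsilon=h(x_\varepsilon,u_\varepsilon)$ and $x_\varepsilon(0)=\chi_0$. Since $w/\eta=O(\varepsilon^{1/2})$, property (8) shows that the bracket lies in $\Omega_T$ for small $\varepsilon$. So $(x_\varepsilon,u_\varepsilon)$ is admissible.

Uniformly in time,
$$(x_\varepsilon,u_\varepsilon)=(x,\tilde u)+\varepsilon(y-x,v-\tilde u)+O(\varepsilon^{3/2}).$$
The controls $\tilde u$ are uniformly bounded and differ from $u$ on a set of measure at most $\varepsilon T$. A first-order expansion of $\ell$ therefore gives

$$
J(x_\varepsilon,u_\varepsilon)=J(x,u)+\varepsilon\Delta+o(\varepsilon).
$$

As $x_\varepsilon\to x$ uniformly, local optimality yields $\Delta\ge0$.

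*Step 2: the costate.* Let $W(a)$ be the infimum of $\int_0^T(\Lambda_t(y,v)+\gamma)\,dt$ under the same constraints, with $y(0)=a$. The function $W$ is convex, and $W(\chi_0)=0$ by Step 1. Moreover, by Lemma 3.4(1),

$$
\mathcal D_T\subseteq\operatorname{dom}W\subseteq\operatorname{aff}\mathbf X_T=\operatorname{aff}\mathcal D_T .
$$

Hence $\chi_0\in\operatorname{ri}\operatorname{dom}W$, and we can choose $\pi_0$ with $-\pi_0\in\partial W(\chi_0)$. Proposition 3.7 applies with $\pi_1=0$. It gives an arc $p$ with $p(T)=0$ satisfying (3), (4) and (12).

The multifunction $t\mapsto\{v:(x(t),v)\in\Omega_T\}$ is measurable and closed-valued. So it has a sequence of measurable selections $v_j$ that is dense in it for a.e. $t$ [18, Theorem 14.5]. Apply (12) to the function (16) with $\hat v=v_j$ on an arbitrary measurable set where $v_j$ is bounded, and $\hat v=u$ elsewhere. This gives, for all $j$ and a.e. $t$,

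$$
\ell_t(x,v_j)-\ell_t(x,u)\ge\langle p,B(v_j-u)\rangle .
$$

Condition (6) follows by density. ∎

## 5. Discussion of the Main Results and Examples

### 5.1. Endpoint costs and problems of Bolza

Let $E(a,b)$ be the infimum of $J$ over the feasible processes on $[0,T]$ that go from $a$ to $b$.

**Corollary 5.1.** *Assume (A1)–(A3), and let $T$ be regular. Let $g$ be a proper convex function on $\mathbb R^{2n}$ with $\operatorname{ri}\operatorname{dom}g\cap\operatorname{ri}\operatorname{dom}E\ne\emptyset$. A feasible process for which $J(x,u)+g(x(0),x(T))$ is finite minimizes this quantity if and only if it has a costate with*

$$
(p(0),-p(T))\in\partial g(x(0),x(T)).
$$

*Proof.* Sufficiency follows from (15). Suppose that $(x,u)$ is a minimizer. Then $J(x,u)=E(x(0),x(T))$, and its endpoints minimize $E+g$. The function $E$ is finite at a point of $\operatorname{ri}\operatorname{dom}E$, so it is proper. The sum rule gives $(\pi_0,-\pi_1)\in\partial g(x(0),x(T))$ with $(-\pi_0,\pi_1)\in\partial E(x(0),x(T))$. Hence $(x,u)$ minimizes (5), and Theorem 2.2 applies. ∎

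Now let $L:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be any proper, lower semicontinuous, convex function. Let $\mathcal B_T$ be the smallest affine subspace that contains almost every value $(x(t),\dot x(t))$ of every absolutely continuous arc with $\int_0^TL(x,\dot x)\,dt<\infty$. Let $L_T$ equal $L$ on $\mathcal B_T$ and $+\infty$ elsewhere.

**Corollary 5.2.** *For all $T>0$, with at most $\lceil n/2\rceil$ exceptions, the following holds for all $\pi_0,\pi_1\in\mathbb R^n$. An absolutely continuous arc $x$ of finite cost minimizes*

$$
\int_0^TL(y,\dot y)\,dt+\langle\pi_0,y(0)\rangle-\langle\pi_1,y(T)\rangle
$$

*if and only if there is an arc $p$ of bounded variation, with $p(0)=\pi_0$ and $p(T)=\pi_1$, such that*

$$
(\dot p,p)\in\partial L_T(x,\dot x)\ \text{ a.e.},\qquad\xi_p\in N_{\Pi\operatorname{dom}L_T}(x)\ \ \theta\text{-a.e.}
$$

*Proof.* Take $q=1$, the control $u=(v,c)$, the dynamics $\dot x=v$, the set $\Omega=\operatorname{epi}L$ and the cost $\ell=c$. Since $c$ can be increased freely, $\mathcal A_T=\mathcal B_T\times\mathbb R$ and $\Omega_T=\operatorname{epi}L_T$. Along the process with $c=L(x,\dot x)$, condition (3) reads $(\dot p,p,-1)\in N_{\operatorname{epi}L_T}(x,\dot x,c)$. This is the stated inclusion. Apply Theorems 2.1 and 2.2. ∎

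### 5.2. Infinite horizon

Let $\rho\ge0$, and let $\ell:\mathbb R^{n+m}\to\mathbb R$ be convex and nonnegative on $\Omega$. Consider the minimization of $\int_0^\infty e^{-\rho t}\ell(x,u)\,dt$ over the $\Omega$-processes on $[0,\infty[$ that have $u\in L^q_{\rm loc}$ and a given initial state.

In this subsection $V$ is the value function of this problem, and $\mathcal S$ is the set of such processes of finite cost, with arbitrary initial state. Let $\mathcal A_\infty$ be the smallest affine subspace containing almost all their values, and put $\Omega_\infty:=\Omega\cap\mathcal A_\infty$. Costates are locally of bounded variation and are defined by (3) and (4), with $e^{-\rho t}\ell$, $\Omega_\infty$ and $\Pi\Omega_\infty$.

There is no exceptional case here. The construction of the costate, one period at a time, follows Weitzman's argument in discrete time [22]. See [6] for a continuous-time theory under additional regularity assumptions.

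**Theorem 5.3.** *Assume (A1). Let $(x,u)\in\mathcal S$ start at $\chi_0$, and let $\pi_0\in\mathbb R^n$. The following are equivalent.*

1. *The process $(x,u)$ is optimal and $-\pi_0\in\partial V(\chi_0)$.*
2. *It has a costate with $p(0)=\pi_0$ such that $\liminf_{t\to\infty}\langle p(t),y(t)-x(t)\rangle\ge0$ for every $(y,v)\in\mathcal S$.*

*In particular, when $\chi_0\in\operatorname{ri}\operatorname{dom}V$, the process is optimal if and only if it has a costate satisfying this condition at infinity.*

*Proof.* The second statement implies the first by letting $T\to\infty$ in (15).

For the converse, put $\Gamma:=\{(a,b)\in\Omega_\infty: a\in\operatorname{cl}\operatorname{dom}V\}$. Tails of processes in $\mathcal S$ belong to $\mathcal S$, so every process in $\mathcal S$ is a $\Gamma$-process. Consequently $\operatorname{aff}\Gamma=\mathcal A_\infty$ and $\operatorname{ri}\Pi\Gamma=\operatorname{ri}\operatorname{dom}V$. As in Lemma 3.1, $\Gamma$ and $\Omega_\infty$ are consistent.

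Lemma 3.3(2) gives an interior $\Gamma$-process on $[0,1]$. It is also an interior $\Omega_\infty$-process, and it ends in $\operatorname{ri}\operatorname{dom}V$. By Lemma 3.4(1), the system with constraint set $\Omega_\infty$ has no further hidden equalities on $[0,1]$, and the horizon $1$ is regular for it.

Let $E$ be the endpoint function of this system for the cost $e^{-\rho t}\ell$, and put $g(a,b):=\langle\pi_0,a\rangle+e^{-\rho}V(b)$. The domain of $E$ lies in $\mathbb R^n\times\operatorname{aff}\operatorname{dom}V$ and meets $\mathbb R^n\times\operatorname{ri}\operatorname{dom}V$. Hence $\operatorname{ri}\operatorname{dom}E$ meets $\operatorname{ri}\operatorname{dom}g$. Every $\Omega_\infty$-process $(y,v)$ on $[0,1]$ satisfies

$$
\int_0^1e^{-\rho t}\ell(y,v)\,dt+g(y(0),y(1))\ge V(y(0))+\langle\pi_0,y(0)\rangle\ge V(\chi_0)+\langle\pi_0,\chi_0\rangle,
$$

with equality for $(x,u)$. Corollary 5.1 yields a costate on $[0,1]$ going from $\pi_0$ to some $\pi_1$ with $-\pi_1\in e^{-\rho}\partial V(x(1))$.

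The tails of $(x,u)$ are optimal, so the argument can be repeated. We obtain costates on the intervals $[k,k+1]$ going from $\pi_k$ to $\pi_{k+1}$, with $-\pi_k\in e^{-\rho k}\partial V(x(k))$. Their concatenation $p$ is a costate, because the two jumps at an integer time belong to the same convex cone.

Let $(y,v)\in\mathcal S$ and $t\in[k-1,k[$. Use (15) on $[t,k]$, the subgradient inequality at $x(k)$, and the nonnegativity of $\ell$ and $V$. This gives

$$
\begin{aligned}
\langle p(t),y(t)-x(t)\rangle&\ge-e^{-\rho k}V(y(k))-\int_t^ke^{-\rho s}\ell(y,v)\,ds\\
&\ge-\int_t^\infty e^{-\rho s}\ell(y,v)\,ds .
\end{aligned}
$$

The last integral tends to zero as $t\to\infty$. Finally, $\partial V(\chi_0)\neq\emptyset$ on $\operatorname{ri}\operatorname{dom}V$, which gives the last assertion. ∎

### 5.3. Examples

**Example 5.1 (The count is sharp, and hidden equalities are needed).** For $n=2r$, take the uncontrolled oscillators $\ddot y_j=-j^2y_j$ with the constraints $y_j\ge0$, for $j=1,\dots,r$.

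On the horizon $T=\pi/j$, the feasible motions of the $j$-th oscillator are $y_j=c\sin(jt)$ with $c\ge0$. Their positions and velocities span the phase plane of that oscillator, but all of them start on the boundary $y_j=0$. So the $r$ horizons $\pi/j$ are exceptional. For $n=2r+1$, add a state with $\dot\tau=1$ and $0\le\tau\le4$. The horizon $T=4$ is then exceptional as well.

Now take the single oscillator $\ddot y=-y$, with the constraint $u^2\le y$ and the cost $\ell=-u$. The set $\Omega$ has nonempty interior. Yet for $T>\pi$ the only feasible process is zero, and $\Omega_T=\{0\}$. With $\Omega$ in place of $\Omega_T$, the control component of (3) would read $0=-1$. So the hidden equalities cannot be omitted, and (2) does not detect all of them.

**Example 5.2 (Failure at an exceptional horizon).** Let $T=1$, $\ell=-u$, and

$$
\dot\tau=1,\qquad\dot\sigma=2\tau,\qquad0\le\tau\le1,\qquad\sigma\le\tau,\qquad u^2\le\sigma-\tau+\tfrac14 .
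$$

A feasible process has $\tau=t$ and $\sigma=t^2+c$. The constraints at $t=0$ and $t=\frac12$ force $c=0$. Thus $\mathcal D_1$ is a single point, which belongs to its own relative interior, and $\Omega_1=\Omega$.

The optimal control is $u=|t-\frac12|$. For $t\in\,]0,1[$ with $t\ne\frac12$, the normal cone to $\Omega$ is generated by $(1,-1,2u)$. Hence (3) forces $\dot p_\sigma=-1/|2t-1|$, which is not integrable. No costate exists.

**Example 5.3 (Failure at a boundary state).** Let $T=1$, $\dot x_1=x_2$, $\dot x_2=u$, $f=-x_1$, $K=\mathbb R^2$, $U=[-1,1]$ and $\chi_0=(\frac18,-\frac12)$. Let

$$
\ell(x,u)=\ell_0(u)+\max\{0,|x|-10\},
$$

where $\ell_0(u)=u^2/2$ on $[-1,1]$ and $\ell_0(u)=|u|-\frac12$ elsewhere.

The constraint $x_1(\frac12)\ge0$ forces $u=1$ on $[0,\frac12]$, and so $x(\frac12)=0$. The optimal control is $0$ afterwards. By Theorem 2.1(2), the horizon is regular and $\Omega_1=\Omega$.

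Condition (3) requires $p_2\ge1$ a.e. on $[0,\frac12]$ and $p_2=0$ a.e. on $[\frac12,1]$. Condition (4) makes $p_2$ continuous. So there is no costate. Here $\chi_0$ lies on the boundary of $\mathcal D_1$.

This example satisfies the hypotheses of [5, Theorem 2.2] as stated in the preprint version, with the strictly feasible process $\bar x\equiv(1,0)$, $\bar u\equiv0$. That statement leaves $\bar x(0)$ free when $K=\mathbb R^n$. The example shows that a condition linking $\bar x(0)$ to $\chi_0$ is needed.

**Example 5.4 (Failure for time-dependent constraints).** Let $T>\frac12$, $\ell=-u_2$, and

$$
\dot x=u_1\le0,\qquad u_2^2-(t-\tfrac12)^2\le x\le(t-\tfrac12)^2 .
$$

The feasible initial states form the interval $[0,\frac14]$, and every feasible process has $x(\frac12)=0$. For each of these initial states, the optimal process has $x=0$ and $u_2=t-\frac12$ on $[\frac12,T]$.

On $]\frac12,T[$ the upper bound on $x$ is inactive, and the analogue of (3) forces $\dot p=-1/(2t-1)$. This is not integrable. So the normal Maximum Principle fails for every $T>\frac12$ and every feasible initial state, although the data are polynomial.

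## 6. Conclusion

For linear dynamics and convex mixed constraints that do not depend on time, interior feasibility need not be assumed. After the hidden equalities have been added, it holds at all but at most $\lceil n/2\rceil$ horizons. At these horizons, and for convex costs, the initial values of the normal costates are exactly the negatives of the subgradients of the value function. In particular, the Maximum Principle characterizes optimality at every relative interior initial state.

The examples show that this last statement does not extend to exceptional horizons, to relative boundary states or to time-dependent constraints. One practical question is left open. Recursion (2) gives the hidden equalities under the hypothesis of Theorem 2.1(2), but we have no procedure for computing them at a general horizon.
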